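\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\pd}{\partial}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Error estimates on general shape regular meshes for elliptic optimal control with tracking on a hypersurface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the piecewise linear finite element method of Brett, Dedner and Elliott for an elliptic optimal control problem whose state is tracked on a $C^2$ hypersurface strictly inside a convex domain. Their $L^2$ error bound for the control is $O(h^{1-\eps}+\sigma)$ in 2D and $O(h^{3/4}+\sigma)$ in 3D, where $h$ and $\sigma$ are the sizes of the bulk and surface meshes. We prove $O(h^{3/2}+\sigma^2)$ in both dimensions, for square integrable data and all sufficiently fine shape regular meshes, and show that neither exponent can be raised. This follows from a bound in terms of the local element sizes, which gives second order on graded meshes that need not fit the hypersurface. For the Laplacian and exact geometry, under mild conditions on the hypersurface and the control bounds, we determine the worst case error on every fine shape regular mesh, up to constant factors and an additive $O(h^2)$.
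\end{abstract}

\section{Introduction}

This paper concerns the accuracy of finite elements for a control problem in which the state is observed only on a curve in 2D or a surface in 3D. Let $\Omega\subset\R^n$ ($n=2$ or $3$) be bounded and convex, and let $\Gamma$ consist of finitely many $C^2$ hypersurfaces with $\bar\Gamma\subset\Omega$. Given $g\in L^2(\Gamma)$ and $\nu>0$, the problem is
\[
\min\ \frac12\int_\Gamma (y-g)^2\rd A+\frac\nu2\norm{\eta}_{L^2(\Omega)}^2,
\]
where the state $y$ and the control $\eta$ are linked through an elliptic operator $A$ by
\[
Ay=\eta\ \text{ in }\Omega,\qquad y=0\ \text{ on }\pd\Omega,
\]
and $a\le\eta\le b$. Precise hypotheses are given in Sections~\ref{sec:not}--\ref{sec:disc}.

The problem was introduced by Brett, Dedner and Elliott \cite{BDE}. They use the variational discretisation of Hinze \cite{Hinze} on a quasi-uniform mesh of size $h$, and they allow $\Gamma$ to be replaced by a hypersurface $\Gamma_\sigma$ at distance $O(\sigma^2)$, such as an interpolating polyhedron. Their main result (Theorem~5.5 in \cite{BDE}) states that for $\sigma\le Ch^{n/4}$ the optimal control $u$ and its approximation $u_h$ satisfy
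\begin{equation}\label{eq:old}
\norm{u-u_h}_{L^2(\Omega)}\le C\sigma+\begin{cases}C(\eps)h^{1-\eps}&n=2,\\ Ch^{3/4}&n=3.\end{cases}
\end{equation}

Later work has treated tracking on curves in 2D together with tracking at points and on subdomains. The paper \cite{BJST} does this for state constraints, and \cite{JL} for control constraints with piecewise constant controls. For tracking at points alone, \cite{BMV} obtains almost second order in 2D in the presence of control constraints. Problems in which the control, rather than the observation, lives on a lower dimensional set are analysed in \cite{GWY,LV}. We know of no published improvement of \eqref{eq:old} for the present problem.

The adjoint equation has a source concentrated on $\Gamma$, and such equations have a literature of their own. For a general measure the $L^2$ error has order $2-n/2$ \cite{Casas}, with better orders away from its support \cite{GH}. For a source on a hypersurface that cuts through a quasi-uniform mesh, orders up to $3/2$ are familiar; see \cite{HR}, which also gives weighted estimates. Particular graded meshes are analysed in \cite{ABSV} for a point source and in \cite{LWYZ} for a line source in 2D.

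We go beyond particular families of meshes and ask how the error depends on a general shape regular triangulation, with elements $T$ of diameter $h_T\le h$. The answer is given by the quantity
\begin{equation}\label{eq:rho}
\rho_h:=\sup_{x\in\Gamma,\ t>0}\Big(\frac1{t^{n+1}}\sum_{T\subset B(x,t)}h_T^{\,n+4}\Big)^{1/2},
\end{equation}
which is always $O(h^{3/2})$. If the coefficients of $A$ satisfy the smoothness condition \eqref{eq:smooth}, then for small $h$ and $\sigma$ we prove in Theorem~\ref{thm:main} that
\[
\norm{u-u_h}_{L^2(\Omega)}\le C(\rho_h+h^2+\sigma^2).
\]
There is no relation between $\sigma$ and $h$, no restriction on the grading of the mesh beyond shape regularity, and no logarithmic factor. For Lipschitz coefficients the same holds with a simpler and larger quantity $\bar\rho_h$, which is still $O(h^{3/2})$.

Conversely, let $A=-\Delta$, let $a<0<b$, and let $\Gamma$ satisfy the density condition \eqref{eq:dens}. Theorem~\ref{thm:low} shows that the largest error over $\norm{g}_{L^2(\Gamma)}\le1$ is at least $c\rho_h-Ch^2$ on every fine shape regular mesh. It is also at least $cN^{-2/n}$, where $N$ is the number of elements. Meshes graded towards $\Gamma$ with exponent $1/4$ attain this last bound without fitting $\Gamma$. Table~\ref{tab} collects the upper bounds.

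\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Mesh & Further assumptions & Error\\ \hline
shape regular & none & $O(h^{3/2}+\sigma^2)$\\
shape regular & coefficients as in \eqref{eq:smooth} & $O(\rho_h+h^2+\sigma^2)$\\
graded with exponent $1/4$, $N=O(h^{-n})$ & none & $O(h^2+\sigma^2)$\\
shape regular and fitted to $\Gamma$ & $\Gamma$ bounds a $C^2$ domain, $g\in H^{1/2}(\Gamma)$ & $O(h^2+\sigma^2)$
\end{tabular}
\caption{Bounds for $\norm{u-u_h}_{L^2(\Omega)}$ proved here, for both $n=2$ and $n=3$.}\label{tab}
\end{table}

Several ideas in the proofs are borrowed. Combining duality with an energy estimate weighted by a slowly varying mesh size function is the technique of Eriksson \cite{Eriksson} and of Demlow and Stevenson \cite{DS}. We apply it to a slowly varying majorant of the mesh size, so the mesh itself need not be mildly graded. The weighted regularity in Lemma~\ref{lem:square} is of a type that is classical for harmonic functions (see \cite{JK}). The condition $\rho_h\le C$ has the form of a Carleson condition, and we handle it as is done for Bergman spaces \cite{Hastings}: a mean value inequality gives the upper bound and concentrated test data give the lower bound.

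Section~\ref{sec:not} fixes the notation. Section~\ref{sec:prob} states the control problem and establishes the regularity of the adjoint variable. Section~\ref{sec:disc} describes the discrete problem. The upper bounds are proved in Section~\ref{sec:anal} and the lower bounds in Section~\ref{sec:low}.

\section{Notation}\label{sec:not}

Throughout, $\Omega\subset\R^n$ ($n=2$ or $3$) is a bounded convex domain that either has a $C^2$ boundary or is a polytope. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Omega)$. A set as a subscript indicates the $L^2$ space over that set. The closed ball with centre $x$ and radius $t$ is $B(x,t)$, and $1_U$ is the indicator function of $U$.

The operator and its bilinear form are
\[
Az=-\sum_{i,j}\pd_j(a_{ij}\pd_iz)+a_0z,\qquad
a(z,v)=\int_\Omega\Big(\sum_{i,j}a_{ij}\pd_iz\,\pd_jv+a_0zv\Big)\rd x.
\]
Here $0\le a_0\in L^\infty(\Omega)$, and the matrix $(a_{ij})$ is symmetric and Lipschitz, with eigenvalues at least $\alpha>0$. For one estimate we will require in addition that
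\begin{equation}\label{eq:smooth}
a_{ij}\in C^{1,1}(\bar\Omega),\qquad a_0\in C^{0,1}(\bar\Omega).
\end{equation}
For $\eta\in L^2(\Omega)$ let $S\eta\in H_0^1(\Omega)$ solve $a(S\eta,v)=(\eta,v)$ for all $v\in H_0^1(\Omega)$. By convexity (Theorem~3.2.1.2 in \cite{Grisvard}),
\begin{equation}\label{eq:H2}
\norm{S\eta}_{H^2(\Omega)}\le C\norm{\eta}.
\end{equation}
The positive constants $C$ and $c$ may depend on $\Omega$, $A$, $\Gamma$, $\nu$, $a$, $b$ and on the constants in our assumptions. Otherwise they are independent of the mesh, of $\sigma$ and of $g$. We write $X\simeq Y$ for $cY\le X\le CY$.

The set $\Gamma\neq\emptyset$ is a disjoint union of finitely many pieces. Each piece is an open, relatively compact subset of an oriented embedded $C^2$ hypersurface contained in $\Omega$. Thus pieces may or may not have an edge, and their closures may meet. Unlike \cite{BDE}, we ask explicitly that $\Gamma$ keeps away from $\pd\Omega$ and is $C^2$ up to its edge. All the examples in that paper have these properties.

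Let $\mu$ be the unit normal and put $d(x):=\dist(x,\Gamma)$. Sets such as $\{d>t\}$ are understood as subsets of $\Omega$. Fix $d_0\in(0,1]$ with $4d_0<\dist(\Gamma,\pd\Omega)$, so small that on each piece the map $(x,s)\mapsto x+s\mu(x)$, $|s|<d_0$, is injective with Jacobian bounded above and below. Then
\begin{equation}\label{eq:tube}
\int_\Gamma\int_{-d_0}^{d_0}|w(x+s\mu(x))|^2\rd s\rd A\le C\norm{w}^2 .
\end{equation}
In particular the trace is bounded from $H^1(\Omega)$ to $L^2(\Gamma)$. Since finitely many $C^2$ graphs cover $\Gamma$, the surface measure and the volume satisfy
\begin{equation}\label{eq:vol}
|\Gamma\cap B(x,t)|\le Ct^{n-1},\qquad |\{d\le t\}|\le Ct\qquad\forall x\in\R^n,\ t>0 .
\end{equation}
For $t>0$ let $\psi_t$ be a smooth function with values in $[0,1]$ that vanishes near $\{d\le t\}$, equals $1$ on $\{d\ge2t\}$, and satisfies $|D^k\psi_t|\le Ct^{-k}$ for $k=1,2$. It is obtained by mollifying an indicator function.

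\section{Problem formulation}\label{sec:prob}

Define the bounded operator $K:L^2(\Omega)\to L^2(\Gamma)$ by $K\eta:=(S\eta)|_\Gamma$. For $-\infty\le a<b\le\infty$ let $U_{ad}:=\{\eta\in L^2(\Omega):a\le\eta\le b\text{ a.e.}\}$. The control problem is
\begin{equation}\label{eq:P}
\min\ \tfrac12\norm{K\eta-g}_\Gamma^2+\tfrac\nu2\norm{\eta}^2\quad\text{over }\eta\in U_{ad}.
\end{equation}
The functional is continuous and uniformly convex, so there is a unique solution $u\in U_{ad}$. It is characterised by
\begin{equation}\label{eq:VI}
(Ku-g,K(v-u))_\Gamma+\nu(u,v-u)\ge0\qquad\forall v\in U_{ad}.
\end{equation}
Comparison with a fixed admissible control gives $\norm{u}\le C(1+\norm{g}_\Gamma)$.

For $r\in L^2(\Gamma)$ the function $p=K^*r$ is the solution of
\begin{equation}\label{eq:adj}
p\in H_0^1(\Omega),\qquad a(p,v)=(r,v)_\Gamma\quad\forall v\in H_0^1(\Omega),
\end{equation}
as one sees by taking $v=S\eta$. Hence $\norm{p}_{H^1(\Omega)}\le C\norm{r}_\Gamma$. We need two finer properties of $p$. The first will be used close to $\Gamma$ and the second away from it.

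\begin{lemma}\label{lem:split}
Let $p=K^*r$ and $0<t\le d_0$. There is $z\in H^2(\Omega)\cap H_0^1(\Omega)$ with
\[
t^2\norm{z}_{H^2(\Omega)}+t\norm{p-z}_{H^1(\Omega)}+\norm{p-z}\le Ct^{3/2}\norm{r}_\Gamma .
\]
\end{lemma}
\begin{proof}
For $x\in\Gamma$ put $Mw(x):=\frac1{2t}\int_{-t}^tw(x+s\mu(x))\rd s$. Taylor's formula in $s$, the Cauchy--Schwarz inequality and \eqref{eq:tube} give
\[
\norm{Mw}_\Gamma\le Ct^{-1/2}\norm{w},\qquad \norm{w-Mw}_\Gamma\le Ct^{k-1/2}\norm{w}_{H^k(\Omega)},\quad k=1,2.
\]
For $k=2$ we have used that the linear term has mean zero. Take $z:=SM^*r$. The bound for $z$ follows from \eqref{eq:H2}. Moreover $a(p-z,v)=(r,v-Mv)_\Gamma$ for all $v\in H^1_0(\Omega)$, and the choices $v=p-z$ and $v=S(p-z)$ give the other two bounds.
\end{proof}

\begin{lemma}\label{lem:square}
Let $p=K^*r$. Then $\psi_tp\in H^2(\Omega)$ for $0<t\le d_0$, and
\[
\norm{\psi_{d_0}p}_{H^2(\Omega)}^2+\int_{\{d>0\}} d\,|D^2p|^2\rd x\le C\norm{r}_\Gamma^2 .
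\]
\end{lemma}
\begin{proof}
Suppose that $q\in H_0^1(\Omega)$ satisfies $Aq=0$ weakly in $\{d>t\}$. Then
\[
A(\psi_tq)=-2\sum_{i,j}a_{ij}\pd_i\psi_t\,\pd_jq-q\sum_{i,j}\pd_j(a_{ij}\pd_i\psi_t),
\]
so \eqref{eq:H2} gives
\begin{equation}\label{eq:cacc}
\norm{\psi_tq}_{H^2(\Omega)}\le C\big(t^{-1}\norm{q}_{H^1(\Omega)}+t^{-2}\norm{q}\big).
\end{equation}
With $q=p$ this proves everything except the bound for the integral. For that we split the source at each scale $t$ into a smooth part and an oscillating part.

By linearity we may assume that $r$ vanishes outside a part of $\Gamma$ which, after a rotation, lies on the graph $x_n=\gamma(x')$ of some $\gamma\in C^2_c(\R^{n-1})$. Let $\beta:=1-\psi_{d_0}\in C_c^\infty(\Omega)$ and $\tr v(x'):=(\beta v)(x',\gamma(x'))$. Write $\norm{\cdot}_s$ for the norm of $H^s(\R^{n-1})$. The trace theorem gives $\norm{\tr v}_{k-1/2}\le C\norm{v}_{H^k(\Omega)}$ for $k=1,2$. Also
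\[
(r,v)_\Gamma=\int_{\R^{n-1}}f\tr v\rd x',\qquad \norm{f}_0\le C\norm{r}_\Gamma,
\]
for a function $f$ with $f(x')=0$ unless $(x',\gamma(x'))\in\Gamma$.

Let $\phi\in C_c^\infty(\R^{n-1})$ be even with integral $1$, and for $0<t\le d_0$ put $f_t:=f*t^{1-n}\phi(\cdot/t)$. We take the support of $\phi$ so small that $f_t(x')=0$ whenever $d(x',\gamma(x'))>t$. Define $p_t\in H_0^1(\Omega)$ by $a(p_t,v)=\int f_t\tr v\rd x'$ for all $v\in H^1_0(\Omega)$, and let $q_t:=p-p_t$. Both functions solve the homogeneous equation in $\{d>t\}$, so both are $H^2$ on $\{d>2t\}$. Testing the equation for $q_t$ with $q_t$ and with $Sq_t$ yields
\begin{equation}\label{eq:qt}
\norm{q_t}_{H^1(\Omega)}\le C\norm{f-f_t}_{-1/2},\qquad \norm{q_t}\le C\norm{f-f_t}_{-3/2}.
\end{equation}

To estimate $p_t$, extend $a_{ij}$ to $\R^n$ by composing with the nearest point projection onto $\bar\Omega$. Put $\tilde\mu:=(-\nabla\gamma,1)$ and $\lambda(x'):=\sum_{i,j}a_{ij}(x',\gamma(x'))\tilde\mu_i\tilde\mu_j$. This function is Lipschitz and at least $\alpha$, so division by $\lambda$ is bounded on $H^{1/2}(\R^{n-1})$. The map taking an $H^2$ function to its trace and normal derivative in $H^{3/2}\times H^{1/2}$ has a bounded right inverse (Section~1.5.1 in \cite{Grisvard}). So there is $Z\in H^2(\R^n)$ with
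\[
Z(\cdot,0)=0,\qquad \pd_nZ(\cdot,0)=-f_t/\lambda,\qquad \norm{Z}_{H^2(\R^n)}\le C\norm{f_t}_{1/2}.
\]
Let $\zeta(x):=\beta(x)Z(x',x_n-\gamma(x'))$ and $U:=\{x\in\Omega:x_n>\gamma(x')\}$. On the graph we have $\zeta=0$ and $\nabla\zeta=-\beta f_t\tilde\mu/\lambda$. Hence $1_U\zeta\in H_0^1(\Omega)$, and Green's formula gives $a(1_U\zeta,v)=(1_UA\zeta,v)+\int f_t\tr v\rd x'$. In other words
\begin{equation}\label{eq:pt}
p_t=1_U\zeta-S(1_UA\zeta).
\end{equation}
The graph is a null set, so $\norm{D^2p_t}_{\{d>2t\}}\le C\norm{f_t}_{1/2}$. Together with \eqref{eq:cacc} and \eqref{eq:qt} this shows
\[
\norm{D^2p}_{\{d>2t\}}^2\le C\big(\norm{f_t}_{1/2}^2+t^{-2}\norm{f-f_t}_{-1/2}^2+t^{-4}\norm{f-f_t}_{-3/2}^2\big).
\]

Now integrate over $0<t<d_0$. The left hand side becomes $\int\min(d/2,d_0)|D^2p|^2\rd x$, which is at least $c\int d\,|D^2p|^2\rd x$. By Plancherel's theorem, with $\langle\xi\rangle:=(1+|\xi|^2)^{1/2}$, the right hand side becomes at most
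\[
C\norm{f}_0^2\,\sup_\xi\int_0^{d_0}\Big(\langle\xi\rangle|\hat\phi(t\xi)|^2+\big(t^{-2}\langle\xi\rangle^{-1}+t^{-4}\langle\xi\rangle^{-3}\big)|1-\hat\phi(t\xi)|^2\Big)\rd t .
\]
The supremum is finite, because $|\hat\phi(\xi)|\le C\langle\xi\rangle^{-1}$ and $|1-\hat\phi(\xi)|\le C\min(1,|\xi|^2)$.
\end{proof}

\section{Discretisation}\label{sec:disc}

Let $T_h$ be a conforming triangulation by $N$ closed simplices of a polytope $\Omega_h\subset\Omega$ whose boundary vertices lie on $\pd\Omega$. Write $h_T$ for the diameter of $T\in T_h$, and put $h:=\max_Th_T$ and $d_T:=\dist(T,\Gamma)$. If $\Omega$ is a polytope we take $\Omega_h=\Omega$. Otherwise we make the usual assumption that $\Omega\setminus\Omega_h$ lies within distance $Ch^2$ of $\pd\Omega$. We always assume shape regularity, meaning that each $T$ contains a ball of radius $ch_T$. Quasi-uniformity is not assumed.

Besides $\rho_h$ from \eqref{eq:rho} we use the simpler quantity
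\[
\bar\rho_h:=\max_{T\in T_h}\frac{h_T^2}{(h_T+d_T)^{1/2}} .
\]
If $x\in\Gamma$ and $T\subset B(x,t)$, then $h_T+d_T\le3t$ and so $h_T^{n+4}\le C\bar\rho_h^2\,t\,|T|$. Summing over such $T$, and noting that $h_T\le h_T+d_T\le C$, we find
\begin{equation}\label{eq:rhos}
\rho_h+h^2\le C\bar\rho_h,\qquad \bar\rho_h\le h^{3/2}.
\end{equation}

Let $V_h\subset H_0^1(\Omega)$ consist of the continuous functions that are affine on each element and vanish outside $\Omega_h$. Let $I_h$ denote nodal interpolation into $V_h$. For $w\in H^2(\Omega)\cap H_0^1(\Omega)$ we have the standard estimates
\begin{equation}\label{eq:int}
\norm{w-I_hw}_T+h_T\norm{\nabla(w-I_hw)}_T\le Ch_T^2\norm{D^2w}_T,\qquad
\norm{w}_{H^1(\Omega\setminus\Omega_h)}\le Ch\norm{w}_{H^2(\Omega)}.
\end{equation}
The second holds because the $L^2$ norm of $v$ over a boundary strip of width $s$ is at most $Cs^{1/2}\norm{v}_{H^1(\Omega)}$.

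Let $R_h:H_0^1(\Omega)\to V_h$ be the projection that is orthogonal with respect to $a(\cdot,\cdot)$. Define $S_h:=R_hS$ and $K_h\eta:=(S_h\eta)|_\Gamma$. C\'ea's lemma gives
\begin{equation}\label{eq:cea}
\norm{S\eta-S_h\eta}_{H^1(\Omega)}\le Ch\norm{\eta}.
\end{equation}
If $p=K^*r$ then $(r,K_h\eta)_\Gamma=a(p,R_hS\eta)=(R_hp,\eta)$, and therefore
\begin{equation}\label{eq:dual}
(r,(K-K_h)\eta)_\Gamma=(p-R_hp,\eta).
\end{equation}

As in \cite{BDE}, each piece of $\Gamma$ may be replaced by a Lipschitz hypersurface that is a normal graph over it. This gives $\Gamma_\sigma=\{x+D_\sigma(x)\mu(x):x\in\Gamma\}$, where $|D_\sigma|<d_0$. A function $w$ on $\Gamma_\sigma$ has the lift $w^l(x):=w(x+D_\sigma(x)\mu(x))$, $x\in\Gamma$. Given an inner product $m_\sigma$ on $L^2(\Gamma_\sigma)$ and data $g_\sigma\in L^2(\Gamma_\sigma)$, the discrete problem of \cite{BDE} is
\begin{equation}\label{eq:Ph}
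\min\ \tfrac12m_\sigma(S_h\eta-g_\sigma,S_h\eta-g_\sigma)+\tfrac\nu2\norm{\eta}^2\quad\text{over }\eta\in U_{ad}.
\end{equation}
Its unique solution $u_h\in U_{ad}$ is characterised by
\begin{equation}\label{eq:VIh}
m_\sigma(S_hu_h-g_\sigma,S_h(v-u_h))+\nu(u_h,v-u_h)\ge0\qquad\forall v\in U_{ad}.
\end{equation}
Define $p_h\in V_h$ by $a(p_h,v_h)=m_\sigma(S_hu_h-g_\sigma,v_h)$ for all $v_h\in V_h$. Then \eqref{eq:VIh} says that
\begin{equation}\label{eq:proj}
u_h=\min\big(b,\max(a,-p_h/\nu)\big).
\end{equation}

\section{Numerical analysis}\label{sec:anal}

Our hypothesis on the approximation of the geometry is Assumption~5.1 of \cite{BDE}.

\begin{assumption}\label{ass}
We have $\sup_\Gamma|D_\sigma|\le C\sigma^2$, $\norm{g-g_\sigma^l}_\Gamma\le C\sigma^2$ and
\[
|(w^l,z^l)_\Gamma-m_\sigma(w,z)|\le C\sigma^2\norm{w^l}_\Gamma\norm{z^l}_\Gamma\qquad\forall w,z\in L^2(\Gamma_\sigma).
\]
\end{assumption}

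By \emph{exact geometry} we mean the choice $\Gamma_\sigma=\Gamma$, $m_\sigma=(\cdot,\cdot)_\Gamma$, $g_\sigma=g$. It satisfies the assumption with $\sigma=0$. The case of interpolating polyhedra with $g\in H^2(\Gamma)$ is checked in Section~5.1 of \cite{BDE}.

The first lemma separates the geometric error from the finite element error. It compares the two variational inequalities rather than the two objective functionals, and so avoids taking a square root.

\begin{lemma}\label{lem:pert}
Let Assumption~\ref{ass} hold and put $e:=u_h-u$. For sufficiently small $\sigma$ and $h$,
\[
\nu\norm{e}^2\le(Ku-g,(K-K_h)e)_\Gamma+((K-K_h)u,K_he)_\Gamma+C(1+\norm{g}_\Gamma)(h^2+\sigma^2)\norm{e}.
\]
\end{lemma}
\begin{proof}
For $w\in H^1(\Omega)\cap C(\bar\Omega)$ and almost every $x\in\Gamma$,
\[
|w^l(x)-w(x)|\le\int_{|s|\le C\sigma^2}|\pd_s w(x+s\mu(x))|\rd s .
\]
We can apply the Cauchy--Schwarz inequality to this integral. If $w\in H^2(\Omega)$ we can instead use the embedding of $H^1(-d_0,d_0)$ in $L^\infty(-d_0,d_0)$. With \eqref{eq:tube} these give, respectively,
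\begin{equation}\label{eq:lift}
\norm{w^l-w}_\Gamma\le C\sigma\norm{w}_{H^1(\Omega)},\qquad \norm{w^l-w}_\Gamma\le C\sigma^2\norm{w}_{H^2(\Omega)}.
\end{equation}
Use the first for $S_h\eta-S\eta$ and the second for $S\eta$. By \eqref{eq:cea},
\begin{equation}\label{eq:lifth}
\norm{(S_h\eta)^l-K_h\eta}_\Gamma\le C(\sigma h+\sigma^2)\norm{\eta}\le C(h^2+\sigma^2)\norm{\eta}.
\end{equation}
Now add \eqref{eq:VI} with $v=u_h$ to \eqref{eq:VIh} with $v=u$. Since $m_\sigma(S_he,S_he)\ge0$,
\[
\nu\norm{e}^2\le(Ku-g,Ke)_\Gamma-m_\sigma(S_hu-g_\sigma,S_he).
\]
The operators $K_h$ are uniformly bounded and $\norm{u}\le C(1+\norm{g}_\Gamma)$. So Assumption~\ref{ass} and \eqref{eq:lifth} give
\[
|m_\sigma(S_hu-g_\sigma,S_he)-(K_hu-g,K_he)_\Gamma|\le C(1+\norm{g}_\Gamma)(h^2+\sigma^2)\norm{e}.
\]
Finally, $(Ku-g,Ke)_\Gamma-(K_hu-g,K_he)_\Gamma$ equals the sum of the two inner products in the statement.
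\end{proof}

By \eqref{eq:dual} it remains to estimate $p-R_hp$. The next lemma adapts the argument of \cite{Eriksson,DS}. Note that the weight only has to lie above the local mesh size.

\begin{lemma}\label{lem:ritz}
There are $\kappa,h_0\in(0,1]$ with the following property. Let $h\le h_0$, and let $\omega$ be a function with Lipschitz constant at most $\kappa$ such that $h_T\le\omega\le h$ on each $T\in T_h$. Then for all $v\in H_0^1(\Omega)$ and $\chi\in V_h$,
\[
\norm{v-R_hv}\le C\big(\norm{\omega\nabla(v-\chi)}_{\Omega_h}+\norm{v-\chi}_{\Omega_h}+h\norm{v}_{H^1(\Omega\setminus\Omega_h)}\big).
\]
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $\kappa,h\le1$. Put $E:=v-R_hv$ and $\xi:=R_hv-\chi$. We have $\norm{E}^2=a(E,SE-I_hSE)$, and $E=v$ outside $\Omega_h$. Hence \eqref{eq:int} and \eqref{eq:H2} give
\begin{equation}\label{eq:AN}
\norm{E}\le C\big(\norm{\omega\nabla E}_{\Omega_h}+h^2\norm{E}+h\norm{v}_{H^1(\Omega\setminus\Omega_h)}\big).
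\end{equation}

Let $\omega_T:=\min_T\omega$. On $T$ we have $\omega\le\omega_T+\kappa h_T\le2\omega_T$, and so $0\le\omega^2-\omega_T^2\le3\kappa h_T\omega_T$. Set $\varphi:=I_h(\omega^2\xi)\in V_h$. At each vertex of $T$ the affine function $\varphi-\omega_T^2\xi$ has modulus at most $3\kappa h_T\omega_T|\xi|$. By scaling,
\[
\norm{\nabla(\varphi-\omega_T^2\xi)}_T\le C\kappa\,\omega_T\norm{\xi}_T,\qquad \norm{\varphi}_T\le Ch^2\norm{\xi}_T .
\]
Introduce
\[
X^2:=\sum_T\omega_T^2\norm{\nabla\xi}_T^2,\qquad Y:=\norm{\omega\nabla(v-\chi)}_{\Omega_h}+\norm{v-\chi}_{\Omega_h},\qquad W:=(\kappa+h)\norm{\xi}.
\]
Ellipticity, the bounds on $\varphi$ and the definition of $R_h$ give
\[
\alpha X^2\le a(\xi,\varphi)+C(XW+W^2),\qquad a(\xi,\varphi)=a(v-\chi,\varphi)\le CY(X+W).
\]
By Young's inequality $X\le C(Y+W)$. Since $\norm{\xi}\le\norm{E}+Y$, it follows that
\[
\norm{\omega\nabla E}_{\Omega_h}\le Y+2X\le CY+C(\kappa+h)\norm{E}.
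\]
Insert this in \eqref{eq:AN}, and choose $\kappa$ and $h_0$ so small that the terms in $\norm{E}$ can be absorbed.
\end{proof}

From now on $\kappa$ is fixed, and we set
\[
\omega(y):=\max_{T\in T_h}\max\big(0,\,h_T-\kappa\dist(y,T)\big),\qquad \delta:=(\rho_h+h^2)^{2/3}.
\]
This $\omega$ meets the hypotheses of Lemma~\ref{lem:ritz} on any mesh. By \eqref{eq:rhos} we have $\delta\le Ch$.

\begin{lemma}\label{lem:weight}
The weight satisfies $\omega\le C(d+\delta)$ and $\omega^4\le C\bar\rho_h^2(d+\delta)$. Moreover,
\begin{equation}\label{eq:carl}
\int_{B(x,t)}\omega^4\rd y\le C\rho_h^2\,t^{n+1}\qquad\forall x\in\Gamma,\ t\ge\delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $T^*:=\{y\in\R^n:\dist(y,T)\le h_T/\kappa\}$. Then $\omega\le\max_Th_T1_{T^*}$ and $|T^*|\le Ch_T^n$. If $y\in T^*$, then $T\subset B(x,|x-y|+Ch_T)$ for every $x\in\Gamma$. Keeping a single term of the sum in \eqref{eq:rho} gives $h_T^{n+4}\le\rho_h^2(d(y)+Ch_T)^{n+1}$. So either $h_T\le d(y)$ or $h_T^3\le C\rho_h^2\le C\delta^3$. In both cases
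\begin{equation}\label{eq:hT}
h_T\le C(d(y)+\delta)\qquad\forall y\in T^*.
\end{equation}
This proves the first bound. The second follows from \eqref{eq:hT}, since $h_T^4\le\bar\rho_h^2(h_T+d_T)$ and $d_T\le d(y)+h_T/\kappa$.

If $T^*$ meets $B(x,t)$ and $t\ge\delta$, then \eqref{eq:hT} gives $h_T\le Ct$, and hence $T\subset B(x,Ct)$. The integral in \eqref{eq:carl} is therefore at most $C\sum_{T\subset B(x,Ct)}h_T^{n+4}\le C\rho_h^2t^{n+1}$.
\end{proof}

\begin{lemma}\label{lem:adjerr}
Let $p=K^*r$ with $r\in L^2(\Gamma)$. For sufficiently small $h$ we have $\norm{p-R_hp}\le C\bar\rho_h\norm{r}_\Gamma$. If \eqref{eq:smooth} holds, then $\norm{p-R_hp}\le C(\rho_h+h^2)\norm{r}_\Gamma$.
\end{lemma}
\begin{proof}
We may assume $\norm{r}_\Gamma=1$. Let $h\le h_0$ be so small that $\delta\le d_0$ and $\Omega\setminus\Omega_h\subset\{d>2d_0\}$. Take $z$ from Lemma~\ref{lem:split} with $t=\delta$, and set
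\[
\tilde p:=z+\psi_\delta(p-z)\in H^2(\Omega)\cap H_0^1(\Omega).
\]
We have $\tilde p=p$ on $\{d\ge2\delta\}$, while $\omega\le C\delta$ on $\{d\le2\delta\}$ by Lemma~\ref{lem:weight}. The product rule and Lemma~\ref{lem:split} therefore give
\[
\norm{\omega\nabla(p-\tilde p)}+\norm{p-\tilde p}\le C\delta^{3/2},\qquad
\norm{\omega^2D^2\tilde p}\le\norm{\omega^2D^2p}_{\{d>\delta\}}+C\delta^{3/2}.
\]
Since $h_T\le\omega_T\le\omega\le2\omega_T$ on $T$, the first estimate in \eqref{eq:int} shows that
\[
\norm{\omega\nabla(\tilde p-I_h\tilde p)}_{\Omega_h}+\norm{\tilde p-I_h\tilde p}_{\Omega_h}\le C\norm{\omega^2D^2\tilde p}.
\]
The second estimate in \eqref{eq:int}, applied to $\psi_{d_0}p$, gives $\norm{p}_{H^1(\Omega\setminus\Omega_h)}\le Ch$. Lemma~\ref{lem:ritz} with $\chi=I_h\tilde p$ now yields
\begin{equation}\label{eq:red}
\norm{p-R_hp}\le C\big(\rho_h+h^2+\norm{\omega^2D^2p}_{\{d>\delta\}}\big).
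\end{equation}
On $\{d>\delta\}$ we have $\omega^4\le C\bar\rho_h^2d$. So Lemma~\ref{lem:square} and \eqref{eq:rhos} prove the first claim.

Suppose now that \eqref{eq:smooth} holds, so that $A$ has Lipschitz coefficients when written in nondivergence form. We use the interior Schauder estimate (Theorems~9.19 and~6.2 in \cite{GT}). It says that if $w\in H^2(B)$ on a ball $B=B(y,s)\subset\Omega$ with $s\le1$, and $Aw$ is Lipschitz, then $w$ is $C^2$ inside $B$ and
\[
|D^2w(y)|\le C\big(s^{-2}\norm{w}_{L^\infty(B)}+\norm{Aw}_{C^{0,1}(B)}\big).
\]
Let $0<d(y)\le d_0$ and $s=d(y)/2$. Take $w=p-\ell$, where $\ell$ is affine and has the same mean and mean gradient on $B$ as $p$. As $n\le3$, the Sobolev and Poincar\'e inequalities give $\norm{w}_{L^\infty(B)}\le Cs^{2-n/2}\norm{D^2p}_B$. Also $Aw=-A\ell$ in $B$, and $\norm{A\ell}_{C^{0,1}(B)}\le Cs^{-n/2}\norm{p}_{H^1(B)}$. With $F:=|D^2p|^2+|\nabla p|^2+p^2$ we obtain
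\[
|D^2p(y)|^2\le Cd(y)^{-n}\int_{B(y,d(y)/2)}F(\tilde y)\rd\tilde y .
\]
Multiply by $\omega(y)^4$, integrate over $\{\delta<d\le d_0\}$, and exchange the order of integration. For $\tilde y$ with $d(\tilde y)>0$ choose $x\in\Gamma$ with $|x-\tilde y|\le2d(\tilde y)$. Any $y$ that contributes satisfies $d(y)/2\le d(\tilde y)\le3d(y)/2$. Hence $y\in B(x,3d(\tilde y))$ and $3d(\tilde y)\ge\delta$. By \eqref{eq:carl} and Lemma~\ref{lem:square},
\[
\int_{\{\delta<d\le d_0\}}\omega^4|D^2p|^2\rd y\le C\rho_h^2\int_{\{d>0\}}d^{-n}\,d^{\,n+1}F\rd\tilde y\le C\rho_h^2 .
\]
The integral over $\{d>d_0\}$ is at most $Ch^4$, because $\omega\le h$. The second claim follows from \eqref{eq:red}.
\end{proof}

These lemmas combine to give the main error estimate.

\begin{theorem}\label{thm:main}
Let $n=2$ or $3$ and $g\in L^2(\Gamma)$. Let $T_h$ be any shape regular triangulation as in Section~\ref{sec:disc}, and let Assumption~\ref{ass} hold. For sufficiently small $h$ and $\sigma$, the solutions of \eqref{eq:P} and \eqref{eq:Ph} satisfy
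\begin{equation}\label{eq:main1}
\norm{u-u_h}\le C(1+\norm{g}_\Gamma)(\bar\rho_h+\sigma^2)\le C(1+\norm{g}_\Gamma)(h^{3/2}+\sigma^2).
\end{equation}
If the coefficients satisfy \eqref{eq:smooth}, then
\begin{equation}\label{eq:main2}
\norm{u-u_h}\le C(1+\norm{g}_\Gamma)(\rho_h+h^2+\sigma^2).
\end{equation}
The constant $C$ and the thresholds for $h$ and $\sigma$ are independent of $T_h$, $\sigma$ and $g$.
\end{theorem}
\begin{proof}
Let $\norm{K-K_h}$ denote the operator norm from $L^2(\Omega)$ to $L^2(\Gamma)$. Lemma~\ref{lem:pert} gives
\[
\nu\norm{u-u_h}\le C(1+\norm{g}_\Gamma)\big(\norm{K-K_h}+h^2+\sigma^2\big).
\]
By \eqref{eq:dual} and Lemma~\ref{lem:adjerr}, $\norm{K-K_h}$ is at most $C\bar\rho_h$ in general, and at most $C(\rho_h+h^2)$ under \eqref{eq:smooth}. It remains to use \eqref{eq:rhos}.
\end{proof}

\begin{remark}
In comparison with \eqref{eq:old}, the order in $h$ rises from $1-\eps$ to $3/2$ in 2D and doubles in 3D. The order in $\sigma$ doubles in both dimensions. The condition $\sigma\le Ch^{n/4}$, quasi-uniformity, and the $W^{2,s}$ and $W^{1,\infty}$ regularity assumed in \cite{BDE} are not needed.
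\end{remark}

\subsection{Example choices of $T_h$}

We describe two ways of choosing the mesh so that \eqref{eq:Ph} becomes second order accurate. Assumption~\ref{ass} remains in force, and $h$ and $\sigma$ are sufficiently small.

\subsubsection{Graded meshes}

These require no alignment with $\Gamma$, and with exact geometry they require nothing of $g$ beyond square integrability.

\begin{corollary}\label{cor:graded}
Let $0\le\theta\le1/4$ and suppose that
\begin{equation}\label{eq:grad}
h_T\simeq h\,(h_T+d_T)^\theta\qquad\forall T\in T_h .
\end{equation}
Then $N\le Ch^{-n}$ and $\rho_h\simeq\bar\rho_h\simeq h^{3/(2-2\theta)}$. In particular, for $\theta=1/4$,
\[
\norm{u-u_h}\le C(1+\norm{g}_\Gamma)(h^2+\sigma^2)\le C(1+\norm{g}_\Gamma)(N^{-2/n}+\sigma^2).
\]
\end{corollary}
\begin{proof}
Since $d\le h_T+d_T$ on $T$, we have $N\le C\sum_T|T|h_T^{-n}\le Ch^{-n}\int_\Omega d^{-n\theta}\rd x$. The integral is finite by \eqref{eq:vol}, as $n\theta\le3/4$.

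Put $s_*:=h^{1/(1-\theta)}$ and $s:=h_T+d_T$. From $chs^\theta\le h_T\le s$ we get $s\ge cs_*$. Thus $h_T^2s^{-1/2}\le Ch^2s^{2\theta-1/2}\le Cs_*^{3/2}$, which gives $\bar\rho_h\le Cs_*^{3/2}$. An element containing a point $x\in\Gamma$ has $h_T\simeq s_*$ and lies in $B(x,h_T)$, so $\rho_h\ge cs_*^{3/2}$. Now apply \eqref{eq:rhos} and \eqref{eq:main1}.
\end{proof}

\begin{remark}
On a polytope, meshes with $\bar\rho_h\le CN^{-2/n}$ can be generated by newest vertex bisection from a fixed, admissibly labelled initial mesh. Given $0<\tau\le1$, bisect any element with $h_T>\tau(h_T+d_T)^{1/4}$, restore conformity, and repeat. A marked element has $h_T>\tau^{4/3}$, so the process stops, and then $\bar\rho_h\le\tau^2$.

A marked element also lies in $\{d\le(h_T/\tau)^4\}$. Elements of generation $k$ have $h_T\simeq2^{-k/n}$, so by \eqref{eq:vol} at most $C2^k\min(1,2^{-4k/n}\tau^{-4})$ of them are ever marked. As $n<4$, the sum over $k$ is at most $C\tau^{-n}$. Bisection preserves shape regularity, and the total number of elements it adds is at most a constant times the total number marked \cite{BDD,Stevenson}. Hence $N\le C\tau^{-n}$.
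\end{remark}

\subsubsection{Fitted meshes}

For a closed hypersurface and smoother data, fitting the mesh can take the place of grading. The interpolation argument below is the usual one for interface problems (see \cite{LMWZ}).

\begin{theorem}\label{thm:fit}
Let $\Gamma=\pd U$ for a $C^2$ domain $U$ with $\bar U\subset\Omega$, and let $g\in H^{1/2}(\Gamma)$. Suppose that no element has both a vertex in $U$ and a vertex outside $\bar U$. Then
\[
\norm{u-u_h}\le C(1+\norm{g}_{H^{1/2}(\Gamma)})(h^2+\sigma^2).
\]
\end{theorem}
\begin{proof}
Let $r\in H^{1/2}(\Gamma)$ and $p=K^*r$, and let $\mu$ point out of $U$. The trace theorem on $U$ (Theorem~1.5.1.2 in \cite{Grisvard}) and an extension provide $\zeta\in H^2(\Omega)\cap H_0^1(\Omega)$ with
\[
\zeta=0\ \text{ and }\ \sum_{i,j}a_{ij}\pd_i\zeta\,\mu_j=r\ \text{ on }\Gamma,\qquad \norm{\zeta}_{H^2(\Omega)}\le C\norm{r}_{H^{1/2}(\Gamma)}.
\]
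As in \eqref{eq:pt}, $p=1_U\zeta-S(1_UA\zeta)$.

Let $U_h$ be the union of the elements with all vertices in $\bar U$. The hypothesis on the mesh gives $I_h(1_U\zeta)=1_{U_h}I_h\zeta$, so
\[
\nabla\big(1_U\zeta-I_h(1_U\zeta)\big)=1_{U_h}\nabla(\zeta-I_h\zeta)+(1_U-1_{U_h})\nabla\zeta .
\]
On an element meeting $\Gamma$, the signed distance to $\Gamma$ is $C^2$ and so differs from its affine interpolant by at most $Ch^2$. The interpolant does not change sign on the element. Therefore $1_U=1_{U_h}$ outside $\{d\le Ch^2\}$. The strip estimate used for \eqref{eq:int} gives $\norm{\nabla\zeta}_{\{d\le Ch^2\}}\le Ch\norm{\zeta}_{H^2(\Omega)}$.

It follows that $\norm{p-R_hp}_{H^1(\Omega)}\le Ch\norm{r}_{H^{1/2}(\Gamma)}$. The Aubin--Nitsche argument and \eqref{eq:dual} then give
\[
|(r,(K-K_h)\eta)_\Gamma|\le Ch^2\norm{r}_{H^{1/2}(\Gamma)}\norm{\eta}.
\]
Apply this in Lemma~\ref{lem:pert}, once with $r=Ku-g$ and once with $r=K_he$. The result follows, because $K$ and $K_h$ are uniformly bounded from $L^2(\Omega)$ to $H^{1/2}(\Gamma)$.
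\end{proof}

\section{Lower bounds}\label{sec:low}

We now show that Theorem~\ref{thm:main} cannot be improved. Throughout this section $A=-\Delta$.

\subsection{The worst case error on a given mesh}

We suppose that
\begin{equation}\label{eq:dens}
|\Gamma\cap B(x,t)|\ge ct^{n-1}\qquad\forall x\in\Gamma,\ 0<t\le1 .
\end{equation}
This holds if each piece of $\Gamma$ has a Lipschitz edge or no edge. Define
\[
E_h:=\sup\{\norm{u-u_h}:\ g\in L^2(\Gamma),\ \norm{g}_\Gamma\le1\},
\]
where $u_h$ is computed with exact geometry.

\begin{theorem}\label{thm:low}
Let $A=-\Delta$ and $-\infty\le a<0<b\le\infty$, and let \eqref{eq:dens} hold. For every shape regular $T_h$ as in Section~\ref{sec:disc} with $h$ sufficiently small,
\[
E_h+h^2\simeq\rho_h+h^2\qquad\text{and}\qquad E_h\ge cN^{-2/n}.
\]
If also $N\le Ch^{-n}$, then $E_h\simeq\rho_h+h^2$.
\end{theorem}
\begin{proof}
The upper bounds are contained in \eqref{eq:main2}. The last assertion follows from the first two, since then $h^2\le CN^{-2/n}\le CE_h$.

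Let $G$ be the Green's function of $\Omega$ and $\Phi$ the fundamental solution of $-\Delta$. For $z\in\Gamma$ the function $G(\cdot,z)-\Phi(\cdot-z)$ is harmonic in $\Omega$, and it is bounded uniformly in $z$ by the maximum principle. So its second derivatives are uniformly bounded on $\{d\le d_0\}$. Also $0\le G(y,z)\le C|y-z|^{-(n-1)/2}$ for both $n=2$ and $n=3$. For a unit vector $e$,
\begin{equation}\label{eq:Phi}
\pd_e^2\Phi(w)=c_n|w|^{-n}\Big(n\frac{(e\cdot w)^2}{|w|^2}-1\Big),\qquad c_n>0 .
\end{equation}

Fix $x\in\Gamma$ and $0<t\le d_0$. Let $\mathcal A(x,t)$ be the set of elements that are contained in $B(x,t)$ but not in $B(x,t/2)$. Each $T\in\mathcal A(x,t)$ has $h_T\le2t$ and a vertex outside $B(x,t/2)$. Shrinking $T$ towards that vertex by the factor $1/8$ gives a simplex at distance at least $t/4$ from $x$. Hence $T$ contains a ball $B_T=B(y_T,\vartheta h_T)$ with $t/4\le|y_T-x|\le t$, where $\vartheta\in(0,1/36]$ depends only on the shape regularity.

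Put $e_T:=(y_T-x)/|y_T-x|$ and $\Lambda:=\Gamma\cap B(x,\vartheta t)$. For $y\in B_T$ and $z\in\Lambda$,
\[
|(y-z)-(y_T-x)|\le3\vartheta t\le\tfrac13|y_T-x|.
\]
So for $w=y-z$ and $e=e_T$ we have $|w|\simeq t$, and the bracket in \eqref{eq:Phi} is at least $7/9$. Consequently there is $t_0\in(0,d_0]$, independent of $x$ and of the mesh, such that for $t\le t_0$,
\begin{equation}\label{eq:G}
\pd_{e_T}^2G(\cdot,z)\ge ct^{-n}\quad\text{on }B_T,\qquad\forall z\in\Lambda,\ T\in\mathcal A(x,t).
\end{equation}

Let $t\le t_0$. We choose the data by setting
\[
r:=\eps|\Lambda|^{-1/2}1_\Lambda,\qquad u:=\nu^{-1}K^*r=\nu^{-1}\int_\Lambda G(\cdot,z)r(z)\rd A(z),\qquad g:=r+Ku .
\]
Then $\norm{g}_\Gamma\le C\eps$, and $|\Lambda|\simeq t^{n-1}$ by \eqref{eq:vol} and \eqref{eq:dens}. Splitting $\Lambda$ into the parts inside and outside $B(y,t)$ and using \eqref{eq:vol}, we find $\int_\Lambda G(y,z)\rd A(z)\le Ct^{(n-1)/2}$. Thus $0\le u\le C\eps$. Fix $\eps>0$, independently of $x$ and $t$, so that $\norm{g}_\Gamma\le1$ and $u\in U_{ad}$. Since $K^*(Ku-g)+\nu u=0$, this $u$ is the solution of \eqref{eq:P}. By \eqref{eq:G},
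\[
\pd_{e_T}^2u\ge ct^{-(n+1)/2}\quad\text{on }B_T .
\]

By \eqref{eq:proj}, two parallel hyperplanes cut $B_T$ into at most three parts on each of which $u_h$ is affine. One of these parts contains a ball of radius $s=\vartheta h_T/3$. Let $\varphi\ge0$ be a fixed smooth bump function of height $1$, rescaled to have its support in that ball. Integrating by parts twice gives
\[
ct^{-(n+1)/2}s^n\le(\pd_{e_T}^2u,\varphi)=(u-u_h,\pd_{e_T}^2\varphi)\le Cs^{n/2-2}\norm{u-u_h}_T .
\]
Square this and sum over the elements to get
\begin{equation}\label{eq:ann}
\sum_{T\in\mathcal A(x,t)}h_T^{n+4}\le Ct^{n+1}E_h^2\qquad\forall x\in\Gamma,\ 0<t\le t_0 .
\end{equation}

Every element contained in $B(x,t)$ belongs to $\mathcal A(x,2^{-k}t)$ for some $k\ge0$. Summing \eqref{eq:ann} over $k$ shows that the terms with $t\le t_0$ in the supremum \eqref{eq:rho} are at most $CE_h$. The terms with $t>t_0$ are at most $Ch^2$, because $\sum_Th_T^n\le C$. Hence $\rho_h\le C(E_h+h^2)$.

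Finally, for small $h$ the elements of $\mathcal A(x,t_0)$ cover $B(x,3t_0/4)\setminus B(x,t_0/2)$. H\"older's inequality and \eqref{eq:ann} give
\[
c\le\sum_{T\in\mathcal A(x,t_0)}h_T^n\le N^{4/(n+4)}(CE_h^2)^{n/(n+4)},
\]
and so $E_h\ge cN^{-2/n}$.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:low}, the meshes \eqref{eq:grad} have $E_h\simeq h^{3/(2-2\theta)}$. So $1/4$ is the smallest grading exponent that gives second order. The case $\theta=0$ shows that $E_h\simeq h^{3/2}$ on every quasi-uniform family, fitted or not. Hence the $H^{1/2}(\Gamma)$ norm in Theorem~\ref{thm:fit} cannot be replaced by the $L^2(\Gamma)$ norm.

The only property of $u_h$ used for the lower bounds is that it is an affine function truncated at $a$ and $b$ on each element. They therefore apply to any choice of $\Gamma_\sigma$, $m_\sigma$ and $g_\sigma$, and to any other method whose control has this form.
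\end{remark}

\subsection{Examples}

The data in the last proof may vary with the mesh. The next two examples show that both exponents in the bound $O(h^{3/2}+\sigma^2)$ are already attained for the fixed data $g=1$ with $b=-a=\infty$. In this case $\nu u=K^*r$, where $r:=1-Ku$ is continuous on $\Gamma$. The function $r$ is not identically zero, since that would give $u=0$ and hence $r=1$.

\begin{example}
Let $\Omega=(0,1)^n$ and $\Gamma=(\frac14,\frac34)^{n-1}\times\{\frac13\}$, with exact geometry. Divide $\Omega$ into cubes of side $2^{-k}$, and divide each cube into $n!$ simplices in the standard way. We claim that $\norm{u-u_h}\simeq h^{3/2}$ for large $k$.

On some open subset $Q$ of $\Gamma$ the function $r$ has one sign and $|r|\ge c$. The plane of $\Gamma$ meets the cubes at relative height $1/3$ or $2/3$. So we can find $\simeq h^{1-n}$ disjoint balls of radius $ch$, each centred on $Q$, contained in one element, and meeting $\Gamma$ only in $Q$. Let $\varphi$ be the sum of rescaled copies of a fixed nonnegative radial bump function, one in each ball. Then $|(r,\varphi)_\Gamma|\ge c$ and $\norm{\Delta\varphi}\le Ch^{-3/2}$. Moreover $(u_h,\Delta\varphi)=0$, because $u_h\in V_h$. Therefore
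\[
c\le|(r,\varphi)_\Gamma|=\nu|(u-u_h,\Delta\varphi)|\le Ch^{-3/2}\norm{u-u_h}.
\]
The reverse inequality is \eqref{eq:main1}.
\end{example}

\begin{example}
Let $\Omega$ be the unit disc and $\Gamma=\{|x|=\frac12\}$. Let $\Gamma_\sigma$ be an inscribed regular polygon with sides of length $\sigma$, let $m_\sigma$ be the inner product of $L^2(\Gamma_\sigma)$, and let $g_\sigma=1$. We claim that $\norm{u-u_h}\simeq\sigma^2$ if $\bar\rho_h\le\eps\sigma^2$ and both $\eps$ and $\sigma$ are small.

By symmetry $r$ is a nonzero constant. Choose $w\in C_c^\infty(\Omega)$ equal to $\frac12-|x|$ near $\Gamma$, and put $v:=-\Delta w$. Then $Kv=0$, so \eqref{eq:VI} and \eqref{eq:VIh} give
\[
\nu(u_h-u,v)=m_\sigma(1-S_hu_h,S_hv).
\]
Elementary geometry shows that $0\le w^l\le C\sigma^2$ and $\int_\Gamma w^l\rd A\ge c\sigma^2$. By \eqref{eq:lift}, \eqref{eq:cea}, Lemma~\ref{lem:adjerr} and \eqref{eq:rhos},
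\[
\norm{(S_hv)^l-w^l}_\Gamma\le C(\bar\rho_h+\sigma h)\le C\eps^{1/2}\sigma^2 .
\]
Similarly \eqref{eq:lifth}, Lemma~\ref{lem:adjerr} and \eqref{eq:main1} give $\norm{1-(S_hu_h)^l-r}_\Gamma\le C\sigma^2$. With Assumption~\ref{ass} we obtain
\[
\nu|(u_h-u,v)|\ge\big(c-C\eps^{1/2}-C\sigma^2\big)\sigma^2 .
\]
Since $v$ is fixed, this proves the lower bound. The upper bound is again \eqref{eq:main1}.
\end{example}

\subsection{Comparison to earlier computations}

Section~6 of \cite{BDE} reports experimental orders close to $1$ for a straight segment in the unit square, measured against a solution on a fine mesh. Those examples satisfy the hypotheses of Theorem~\ref{thm:main}, so the solutions of \eqref{eq:Ph} converge there with order at least $3/2$. The reported values therefore cannot be the asymptotic order of the method. We have not repeated those computations and do not know what causes the difference.

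\begin{thebibliography}{99}\small

\bibitem{ABSV} T.~Apel, O.~Benedix, D.~Sirch and B.~Vexler, \emph{A priori mesh grading for an elliptic problem with Dirac right-hand side}, SIAM J. Numer. Anal. 49 (2011).

\bibitem{BMV} N.~Behringer, D.~Meidner and B.~Vexler, \emph{Finite element error estimates for optimal control problems with pointwise tracking}, arXiv:1802.02918.

\bibitem{BDD} P.~Binev, W.~Dahmen and R.~DeVore, \emph{Adaptive finite element methods with convergence rates}, Numer. Math. 97 (2004).

\bibitem{BJST} S.~C. Brenner, S.~Jeong, L.-Y. Sung and Z.~Tan, \emph{$C^0$ interior penalty methods for an elliptic distributed optimal control problem with general tracking and pointwise state constraints}, Comput. Math. Appl. 155 (2024).

\bibitem{BDE} C.~Brett, A.~Dedner and C.~Elliott, \emph{Optimal control of elliptic PDEs on surfaces of codimension 1}, arXiv:1411.4974.

\bibitem{Casas} E.~Casas, \emph{$L^2$ estimates for the finite element method for the Dirichlet problem with singular data}, Numer. Math. 47 (1985).

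\bibitem{DS} A.~Demlow and R.~Stevenson, \emph{Convergence and quasi-optimality of an adaptive finite element method for controlling $L_2$ errors}, Numer. Math. 117 (2011).

\bibitem{Eriksson} K.~Eriksson, \emph{An adaptive finite element method with efficient maximum norm error control for elliptic problems}, Math. Models Methods Appl. Sci. 4 (1994).

\bibitem{GH} H.~Gao and Y.~Huang, \emph{Optimal local error estimates for finite element methods with measure-valued sources}, arXiv:2603.08396.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem{GWY} W.~Gong, G.~Wang and N.~Yan, \emph{Approximations of elliptic optimal control problems with controls acting on a lower dimensional manifold}, SIAM J. Control Optim. 52 (2014).

\bibitem{Grisvard} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.

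\bibitem{Hastings} W.~W. Hastings, \emph{A Carleson measure theorem for Bergman spaces}, Proc. Amer. Math. Soc. 52 (1975).

\bibitem{HR} L.~Heltai and N.~Rotundo, \emph{Error estimates in weighted Sobolev norms for finite element immersed interface methods}, arXiv:1905.09198.

\bibitem{Hinze} M.~Hinze, \emph{A variational discretization concept in control constrained optimization: the linear-quadratic case}, Comput. Optim. Appl. 30 (2005).

\bibitem{JL} S.~Jeong and S.~Lee, \emph{A monolithic discontinuous Galerkin framework for Darcy optimal control with Radon-measure tracking and pointwise control constraints}, arXiv:2609.30707.

\bibitem{JK} D.~Jerison and C.~E. Kenig, \emph{The inhomogeneous Dirichlet problem in Lipschitz domains}, J. Funct. Anal. 130 (1995).

\bibitem{LV} D.~Leykekhman and B.~Vexler, \emph{Finite element approximation of three-dimensional elliptic optimal control problems with curve-supported controls}, arXiv:2611.15474.

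\bibitem{LWYZ} H.~Li, X.~Wan, P.~Yin and L.~Zhao, \emph{Regularity and finite element approximation for two-dimensional elliptic equations with line Dirac sources}, arXiv:2012.12370.

\bibitem{LMWZ} J.~Li, J.~M. Melenk, B.~Wohlmuth and J.~Zou, \emph{Optimal a priori estimates for higher order finite elements for elliptic interface problems}, Appl. Numer. Math. 60 (2010).

\bibitem{Stevenson} R.~Stevenson, \emph{The completion of locally refined simplicial partitions created by bisection}, Math. Comp. 77 (2008).

\end{thebibliography}
\end{document}
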